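# Anomalous Exponents and a Critical Width in Orthogonal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized finite-width tensors of critical orthogonal networks saturate with depth. This has been shown for tanh in an expansion in 1/width, and it is usually attributed to the whole class of activations with a vanishing fixed point. We ask what happens when an activation in this class has nonzero curvature at the origin, and we answer the question exactly at every width $n\ge2$. The rescaled squared norm of the preactivations converges to an inverse gamma law. Consequently the quartic vertex saturates, while all normalized cumulants beyond an explicit order diverge. The singular values of the Jacobian and the eigenvalues of the neural tangent kernel follow power laws with width-dependent exponents, all of which we compute. The leading exponent produces a phase transition in the width. For every activation we consider, any two inputs merge if $n\le7$ and stay apart if $n\ge17$, and both bounds are sharp. At large width, a universal fraction $1/16$ of all directions expands relative to the signal.

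## 1 Introduction

Orthogonal weights help signals propagate through deep networks [1, 2]. At finite width, this advantage can be seen in the cumulants of the preactivations and of the neural tangent kernel (NTK). For critical Gaussian weights, the normalized cumulants grow with depth [3]. For orthogonal weights, Day, Kahn and Roberts [4] found that they saturate. Guillen and Gerken [5] derived the recursions behind this effect and solved them at large depth for tanh. They found width-independent critical exponents and good agreement with simulations, even at depths exceeding the width.

The recursions of [5] hold for general activations, and tanh serves as the representative of the universality class with fixed point $K^*=0$. However, tanh is also odd, which the class does not require. Does the large-depth behavior of an orthogonal network depend on this symmetry?

Power counting suggests that it should. Preactivations at layer $\ell$ have size $\ell^{-1/2}$. An odd activation therefore distorts them by a random relative amount of order $1/\ell$, and the variances of these distortions are summable. A quadratic term gives distortions of order $\ell^{-1/2}$, whose variances add up to $\log\ell$. Such a term can change the critical exponents. In this article, we compute its effect without expanding in $1/n$.

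**Limitations.** We treat multilayer perceptrons (MLPs) at initialization, with bounded increasing activations. The depth tends to infinity at fixed width, and we give no convergence rates. For a nearly odd activation, the depth needed to see the effects can be very large. At each of the widths $8,\dots,16$, we leave the two-input problem open at the single transition value of the asymmetry.

We obtain the following results.

- We find the exact critical exponent of every singular value of the Jacobian and every eigenvalue of the single-input NTK (Theorems 4.3 and 5.4).
- We determine which preactivation cumulants saturate, their limits, and the growth rates of the others (Theorem 5.1).
- We prove a transition between merging and separation of inputs and locate it in the width. We also show that $n/16+O(\sqrt n)$ directions expand, uniformly over the activations (Theorems 5.2 and 5.3).

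## 2 Related work

The $K^*=0$ class and its infinite-width exponents are described in Ref. [3]. Stochastic differential equations arise as limits of Gaussian networks with shaped activations when depth and width grow together [6], and as limits of fixed-width residual networks with scaled branches [7]. In our setting, nothing is scaled with the depth. Ref. [8] computes the order-$1/n$ shift of the edge of chaos at a nonzero fixed point, also for orthogonal weights. It identifies the alignment between a perturbation and the signal as one contribution. The same variable is central below.

For isotropic Brownian flows, it is classical that the sign of the top Lyapunov exponent can depend on the dimension [9–11]. Related synchronization phenomena occur in random transformers [12–14]. Our tangent dynamics is not isotropic, because the signal singles out a direction, so the formulas for isotropic flows do not apply.

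We borrow three ideas from probability. Computing exponents by averaging over a moving subspace goes back to Khasminskii and Baxendale [15, 16]. Controlling two nearby points by small powers of their distance follows Baxendale and Stroock [17]. Gamma limits for Markov chains with asymptotically vanishing drift are due to Lamperti [18]. We prove the versions that we need.

The closest works are Refs. [4, 5]. They treat each tensor at its leading order in $1/n$, and their explicit solutions in the $K^*=0$ class are for tanh. All our results are power laws, so they are consistent with the criticality theorem of [5], which rules out exponential behavior.

## 3 Orthogonal networks with non-odd activations

Fix $n\ge2$ and an input $x\in\mathbb R^n\setminus\{0\}$. The network is

$$z^{(1)}=W^{(1)}x,\qquad z^{(\ell+1)}=W^{(\ell+1)}\sigma(z^{(\ell)}),$$

where the $W^{(\ell)}$ are independent and Haar distributed on $\mathrm O(n)$.

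**Standing assumption.** The activation $\sigma\in C^4(\mathbb R)$ is bounded, $\sigma'>0$, and $\min(|\sigma(z)|,|\sigma(-z)|)<z$ for all $z>0$. At the origin,

$$\sigma(z)=z+\alpha z^2+\beta z^3+O(z^4),\qquad \alpha\ne0,\qquad a_1:=3\alpha^2+6\beta<0 .$$

The normalization $\sigma'(0)=1$ makes the network critical, and $a_1<0$ is the condition of [3] for $K^*=0$ to be stable. We set

$$\gamma=-\frac{\alpha^2}{a_1},\qquad \kappa=\frac{n+4}{\gamma},\qquad \nu=2+\frac{\kappa}{30},\qquad N=(n+2)(n+4).$$

We call $\gamma$ the asymmetry. In the notation of [3], it equals $1-p_\perp$.

An example is tanh recentered at a point $z_0$:

$$\sigma(z)=\frac{\tanh(z+z_0)-\tanh z_0}{1-\tanh^2z_0}=\frac{\tanh z}{1+\tanh z_0\tanh z},\qquad \gamma=\frac{\tanh^2z_0}{2-9\tanh^2z_0}.\tag{1}$$

It satisfies the assumption when $0<\tanh^2z_0<2/9$, so every $\gamma\in(0,\infty)$ occurs.

Let $K^{(\ell)}=\mathbb E|z^{(\ell)}|^2/n$. We define $V_{2k}^{(\ell)}$ by writing the $2k$-th cumulant of one neuron as $(2k-1)!!\,V^{(\ell)}_{2k}/n^{k-1}$, and we put $\tilde V^{(\ell)}_{2k}=V^{(\ell)}_{2k}/(K^{(\ell)})^k$. For $k=2,3$, these are the single-input quartic and sextic vertices of [5], with all orders in $1/n$ retained.

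### 3.1 The Jacobian and the NTK

Write $J^{(\ell,j)}=\partial z^{(\ell)}/\partial z^{(j)}$ and $J^{(\ell)}=\partial z^{(\ell)}/\partial x$. Iterating the forward equation for the single-input NTK gives the $n\times n$ matrix

$$\widehat\Theta^{(\ell)}=\sum_{j=1}^{\ell}\Big(\lambda_b^{(j)}+\frac{\lambda_W^{(j)}}{n}|z^{(j)}|^2\Big)J^{(\ell,j)}J^{(\ell,j)\top}.\tag{2}$$

We take $\lambda_b^{(j)}=j^{\omega-1}$ and $\lambda_W^{(j)}=j^{\omega}$ with $\omega\in\mathbb R$. The choice in [5] is $\omega=0$.

## 4 Critical exponents at finite width

### 4.1 Averaging rules

The products $U_\ell=W^{(\ell)}\cdots W^{(1)}$ are again independent and Haar distributed. In the rotating frame $y_\ell=U_\ell^\top z^{(\ell)}$, the network reads

$$y_1=x,\qquad y_{\ell+1}=\sum_{i=1}^n\sigma(u_i\cdot y_\ell)\,u_i ,\tag{3}$$

where $u_1,\dots,u_n$ are the rows of $U_\ell$. Let $\mathcal F_\ell$ be generated by $U_1,\dots,U_{\ell-1}$. We write $\mathbb E_\ell=\mathbb E[\,\cdot\mid\mathcal F_\ell]$ and $\Delta Z=Z_{\ell+1}-Z_\ell$, and we define

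$$r_\ell=|y_\ell|,\qquad e_\ell=\frac{y_\ell}{r_\ell},\qquad h_\ell=\frac{\alpha^2r_\ell^2}{N},\qquad \tau_\ell=\sum_{j<\ell}h_j .$$

The index $\ell$ is often dropped. Since $\sigma$ is bounded, we may restrict to states with $0<r\le R$ for a fixed $R$. The constants $c,C>0$ and those in $O(\cdot)$ are deterministic and may depend on $n$, $\sigma$ and $R$. Since $\sigma'>0$, we have $c\le r_{\ell+1}/r_\ell\le C$.

Let $\langle\cdot\rangle$ denote the average over a standard Gaussian vector $g\in\mathbb R^n$. For homogeneous polynomials $f_1,f_2$ of degree three and $f$ of degree four,

$$\mathbb E\sum_if_1(u_i)=0,\qquad \mathbb E\sum_{i,j}f_1(u_i)f_2(u_j)=\frac{\langle f_1f_2\rangle}{N},\qquad \mathbb E\sum_if(u_i)=\frac{(n+4)\langle f\rangle}{N}.\tag{4}$$

Indeed, flipping the sign of one row preserves the Haar measure. This proves the first identity and removes the terms $i\ne j$ from the second. The rest follows because each row has the law of $g/|g|$, which is independent of $|g|$, while $\langle|g|^4\rangle=n(n+2)$ and $\langle|g|^6\rangle=nN$.

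### 4.2 The norm

With $p_i=u_i\cdot e$, equation (3) gives

$$\mathsf R:=\frac{r_{\ell+1}^2}{r_\ell^2}=1+\alpha r\sum_i2p_i^3+(\alpha^2+2\beta)r^2\sum_ip_i^4+O(r^3).\tag{5}$$

By (4), the first-order term has mean zero and variance $60h$, and the second-order term has mean $-\kappa h$. Hence

$$\mathbb E_\ell\mathsf R=1-\kappa h+O(r^3),\qquad \mathbb E_\ell\Delta\log r=-\tfrac12(\kappa+30)h+O(r^3).\tag{6}$$

**Lemma 4.1.**

(a) For each $\delta>0$, the expected number of layers with $r_\ell\ge\delta$ is bounded uniformly in the starting point. In particular, $r_\ell\to0$ almost surely.

(b) Almost surely, $\tau_\ell/\log\ell\to1/(\kappa+30)$ and $r_\ell=\ell^{-1/2+o(1)}$.

(c) Every martingale with increments $O(r_\ell)$ is almost surely $o(\log\ell)$.

*Proof.* (a) We may take $\delta$ small. By (6), $r^2$ is a supermartingale while $r<\delta$. Starting from $r\le\delta/2$, the probability of ever reaching $r\ge\delta$ is therefore at most $1/4$.

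Given $\mathcal F_\ell$, the vector $z^{(\ell)}$ is uniform on the sphere of radius $r_\ell$. By assumption, $\sigma$ strictly decreases the norm near one of the points $\pm(r_\ell,0,\dots,0)$. By compactness, the norm drops by at least $c$ with probability at least $c$, uniformly for $r_\ell\in[\delta/2,R]$.

Thus, from any state and with probability bounded below, the chain enters $\{r<\delta\}$ within a bounded number of steps and never leaves. The number of layers with $r_\ell\ge\delta$ therefore has a uniform geometric tail.

(b), (c) A martingale with increments $O(r_\ell)$ has predictable quadratic variation $O(\tau_\ell)$. It converges on $\{\tau_\infty<\infty\}$ and is $o(\tau_\ell)$ on the complement. On the first event, (6) would make $\log r_\ell$ converge, contradicting (a). So $\tau_\infty=\infty$, and (6) gives $\log h_\ell=-(\kappa+30+o(1))\tau_\ell$. It follows that

$$\ell-1=\sum_{j<\ell}(\tau_{j+1}-\tau_j)\,e^{(\kappa+30+o(1))\tau_j}.$$

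Comparison with an integral gives $\log\ell\sim(\kappa+30)\tau_\ell$, and both claims follow. ∎

### 4.3 The exponents

For $1\le k<n$ and $\Lambda\in\mathbb R$, let $\langle\cdot\rangle_\Lambda$ be the average over $s\in(0,1)$ with density proportional to

$$s^{k/2-1}(1-s)^{(n-k)/2-1}(1+8s)^{-\Lambda/24}.\tag{7}$$

Set

$$\Psi_{n,k}(\Lambda)=\Lambda\Big\langle\frac{9s}{1+8s}\Big\rangle_\Lambda\quad(k<n),\qquad \Psi_{n,n}(\Lambda)=\Lambda .$$

With $G_0=0$, we define for $1\le k\le n$

$$\Lambda_k=\kappa+16k+28-n,\qquad G_k=\frac k2(n+18-8k)-\Psi_{n,k}(\Lambda_k),\qquad \eta_k=\frac{G_k-G_{k-1}}{\kappa+30}.\tag{8}$$

These numbers depend only on $n$ and $\gamma$. We will show that $G_k$ is the growth rate of $k$-dimensional volumes, measured relative to the signal and per unit of $\tau$.

Let $E$ be a $k$-dimensional subspace and $w$ a vector with $|w|\le r$, both $\mathcal F_\ell$-measurable. Put

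$$A_w=\sum_i\Big(\int_0^1\sigma'\big(u_i\cdot(y_\ell+sw)\big)\,ds\Big)u_iu_i^\top .$$

Then $A_0$ is the Jacobian of the layer (3), and $A_ww$ is the difference between the images of $y_\ell+w$ and $y_\ell$. Let $\mathcal V$ be the factor by which $A_w$ multiplies volumes in $E$. Let $t$ be the squared length of the projection of $e_\ell$ onto $E$, and $t^+$ that of $e_{\ell+1}$ onto $A_wE$.

**Lemma 4.2.** There is a function $\phi_k\in C^\infty[0,1]$ such that

$$I:=\log\mathcal V-k\,\Delta\log r+\phi_k(t^+)-\phi_k(t)$$

satisfies $I=O(r)$ and $\mathbb E_\ell I=h\big(G_k+O(r+|w|/r)\big)$.

*Proof.* All terms are bounded, so it suffices to treat small $r$. We first take $w=0$.

*Expansion.* Let the columns of $\Xi$ be an orthonormal basis of $E$. Put $\xi_i=\Xi^\top u_i$ and $v=\Xi^\top e$, so that $|v|^2=t$. Up to errors $O(r^3)$,

$$\mathsf v:=\frac{\Xi^\top A_0y_{\ell+1}}{r}=v+\alpha r\sum_i3p_i^2\xi_i+2(\alpha^2+2\beta)r^2\sum_ip_i^3\xi_i,$$

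$$\mathsf M:=\Xi^\top A_0^2\,\Xi=\mathbb I+\alpha r\sum_i4p_i\xi_i\xi_i^\top+(4\alpha^2+6\beta)r^2\sum_ip_i^2\xi_i\xi_i^\top .$$

In these terms, $\mathcal V^2=\det\mathsf M$ and $t^+=\mathsf v^\top\mathsf M^{-1}\mathsf v/\mathsf R$.

Denote the terms of first and second order by the subscripts 1 and 2. By (4), the first-order terms have mean zero, and

$$\mathbb E_\ell\mathsf v_2=-2\kappa h\,v,\qquad \mathbb E_\ell\mathsf M_2=(n+4-\kappa)h\,(\mathbb I+2vv^\top).$$

Let $p=g\cdot e$, $\xi=\Xi^\top g$, $\zeta=v\cdot\xi$ and $S=6p^2\zeta-4p\zeta^2$. Since $\langle\zeta^2\rangle=\langle p\zeta\rangle=t$, Wick's theorem gives

$$\begin{aligned}
\langle p^2|\xi|^4\rangle&=(k+2)(k+4t),\\
\langle p^2(3p-4\zeta)^2|\xi|^2\rangle&=k(27-56t+32t^2)+16t^2-4t,\\
\langle2p^3S\rangle&=156t-96t^2,\\
\langle S^2\rangle&=108t+48t^2-96t^3 .
\end{aligned}$$

*The volume.* We have $\log\mathcal V=\frac12\operatorname{tr}(\mathsf M_1+\mathsf M_2)-\frac14\operatorname{tr}\mathsf M_1^2+O(r^3)$. Together with (6), this shows that $\log\mathcal V-k\Delta\log r$ has conditional mean $h\,g_k(t)+O(r^3)$, where

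$$\begin{aligned}g_k(t)&=\tfrac12(n+4-\kappa)(k+2t)-4(k+2)(k+4t)+\tfrac k2(\kappa+30)\\&=\tfrac k2(n+18-8k)-\Lambda_kt .\end{aligned}$$

For $k=n$ we have $t=1$, and $\phi_n=0$ works. Now let $k<n$.

*The alignment.* Up to $O(r^3)$,

$$\mathsf v^\top\mathsf M^{-1}\mathsf v=t+(2v\cdot\mathsf v_1-v^\top\mathsf M_1v)+|\mathsf v_1-\mathsf M_1v|^2+2v\cdot\mathsf v_2-v^\top\mathsf M_2v .$$

The term in parentheses is $\alpha r\sum_iS(u_i)$. Dividing by (5), we find

$$\mathbb E_\ell(t^+-t)=h\,b(t)+O(r^3),\qquad \mathbb E_\ell(t^+-t)^2=h\,a(t)+O(r^3),$$

with

$$\begin{aligned}
a(t)&=\langle(S-2tp^3)^2\rangle=12t(1-t)(9-8t),\\
b(t)&=\langle p^2(3p-4\zeta)^2|\xi|^2\rangle-4\kappa t-(n+4-\kappa)(t+2t^2)-\langle2p^3S\rangle+(60+\kappa)t\\
&=3k(9-8t)-3nt-2(\Lambda_k+24)\,t(1-t).
\end{aligned}$$

*Averaging over the alignment.* The probability density

$$\varrho(t)\propto t^{k/2-1}(1-t)^{(n-k)/2-1}(9-8t)^{\Lambda_k/24-n/2}$$

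satisfies $(a\varrho)'=2b\varrho$. The substitution $t=9s/(1+8s)$ turns it into (7) with $\Lambda=\Lambda_k$. Hence $\int_0^1g_k\varrho=G_k$. Define $\phi_k$ by

$$\phi_k'(t)=\frac{2}{a(t)\varrho(t)}\int_0^t(G_k-g_k)\varrho .$$

Near $t=0$, the integral is $t^{k/2}$ times a smooth function, and $a\varrho$ is $t^{k/2}$ times a smooth positive function. The integral over $[0,1]$ vanishes, so the same holds near $t=1$ with $(1-t)^{(n-k)/2}$. Thus $\phi_k$ is smooth on $[0,1]$. It solves $\frac12a\phi_k''+b\phi_k'=G_k-g_k$, and Taylor's formula proves the claim for $w=0$.

*Nonzero $w$.* We have

$$A_w-A_0=\alpha\sum_i(u_i\cdot w)u_iu_i^\top+O(r|w|).$$

The quantity $I$ is a smooth function of $(A_w,y_{\ell+1}/r)$, and this pair is within $O(r)$ of $(\mathbb I,e)$. Passing from $A_0$ to $A_w$ therefore changes $I$ by a linear function of the displayed sum, with $\mathcal F_\ell$-measurable coefficients, plus $O(r|w|)$. The sum has mean zero by (4). ∎

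**Theorem 4.3.** Almost surely, the singular values $\mathsf s_1\ge\dots\ge\mathsf s_n$ of $J^{(\ell)}$ satisfy

$$\mathsf s_k=\ell^{-1/2+\eta_k+o(1)}\qquad(\ell\to\infty),$$

with $\eta_k$ given by (8).

*Proof.* Start from a coordinate subspace of dimension $k$ and transport it with the layer Jacobians. Summing Lemma 4.2 over the layers and using Lemma 4.1, we find that $J^{(\ell)}$ multiplies its volumes by

$$\ell^{-k/2+G_k/(\kappa+30)+o(1)}.\tag{9}$$

The sum of the squares of these factors over all coordinate subspaces is the $k$-th elementary symmetric polynomial of $\mathsf s_1^2,\dots,\mathsf s_n^2$. It lies between $(\mathsf s_1\cdots\mathsf s_k)^2$ and $\binom nk(\mathsf s_1\cdots\mathsf s_k)^2$. So $\mathsf s_1\cdots\mathsf s_k$ also has the form (9). Dividing consecutive products proves the claim. ∎

The signal itself decays like $\ell^{-1/2}$. The anomalous exponents $\eta_k$ thus measure expansion relative to the signal.

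## 5 Applications

### 5.1 The single-input solution

Let $\Gamma_\nu$ be a gamma random variable with shape $\nu$ and scale one.

**Theorem 5.1.** As $\ell\to\infty$,

$$\ell\,|z^{(\ell)}|^2\longrightarrow\frac{N}{30\alpha^2\,\Gamma_\nu}\quad\text{in law}.$$

For integers $2\le k<\nu$, the vertex $\tilde V_{2k}$ saturates:

$$\tilde V^{(\ell)}_{2k}\to n^{k-1}\frac{d^k}{du^k}\Big|_{u=0}\log\sum_{j=0}^k\frac{m_ju^j}{j!},\qquad m_j=\prod_{i=0}^{j-1}\frac{n(\nu-1)}{(n+2i)(\nu-1-i)}.$$

For integers $k\ge\nu$, we have $\tilde V^{(\ell)}_{2k}\to+\infty$ and $\tilde V^{(\ell)}_{2k}=\ell^{\,k-\nu+o(1)}$.

*Proof.* See Appendix A.1. ∎

Since $\nu>2$, the quartic vertex saturates at every width:

$$\tilde V_4^{(\ell)}\to\frac{n}{n+2}\Big(\frac{30\gamma n}{n+4}-2\Big).$$

The sextic vertex saturates if and only if $n+4>30\gamma$. For example, take the activation (1) with $z_0=1/2$ at the width $n=50$ used in [5]. Then $\nu\approx2.66$, and $\tilde V_6$ diverges with exponent $3-\nu\approx0.34$.

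As $n\to\infty$, the saturation values of $\tilde V_4$ and $\tilde V_6$ tend to

$$30\gamma-2\qquad\text{and}\qquad3600\gamma^2-360\gamma+16 .$$

Expanding the single-input recursions of [5] for small $K$ gives the same two expressions, which is an independent check. At $\gamma=0$ they reduce to the tanh values $-2$ and $16$.

### 5.2 Stability and the critical width

**Theorem 5.2.**

(a) If $n\le7$, then $\eta_1<0$ for every $\gamma$. If $n\ge17$, then $\eta_1>0$ for every $\gamma$. For each $8\le n\le16$, there is $\gamma_c(n)\in(0,\infty)$ such that $\eta_1$ has the sign of $\gamma-\gamma_c(n)$.

(b) For every $\gamma$, the sum $\eta_1+\dots+\eta_k$ is positive if $8k\le n-9$ and negative if $8k\ge n+18$.

(c) The number of positive $\eta_k$ is $n/16+O(\sqrt n)$, with an absolute implied constant. For fixed $\gamma$ and $0<u<1$, we have $\eta_{\lfloor un\rfloor}\to\gamma(\frac12-8u)$ as $n\to\infty$.

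*Proof.* For $k\le n-3$, the product of $s$ and the weight (7) vanishes at both endpoints. Integrating its derivative gives

$$\Psi_{n,k}(\Lambda)=\frac{27}{2}\Big(k-(n-k-2)\Big\langle\frac{s}{1-s}\Big\rangle_\Lambda\Big).\tag{10}$$

(b) By (10), $G_k>\frac k2(n-9-8k)$ for $k\le n-3$, which proves the first claim. If $8k\ge n+18$, then $\Lambda_k>0$ and hence $\Psi_{n,k}(\Lambda_k)>0$. So $G_k<0$ by (8).

(a) The case $n\ge17$ is (b) with $k=1$. For the other cases, recall that

$$G_1=\tfrac12(n+10)-\Psi_{n,1}(\kappa+44-n).$$

Increasing $\Lambda$ or $n$ multiplies the weight (7) by a strictly decreasing function of $s$. This lowers the average of every strictly increasing function. Hence $\Psi_{n,1}(\Lambda)$ decreases in $n$ when $\Lambda>0$. By (10), it increases strictly in $\Lambda$ when $n\ge4$. In Appendix A.2 we verify that

$$\Psi_{8,1}(36)<9<\Psi_{7,1}(36).\tag{11}$$

If $n\le7$, then $\Lambda_1>36$, so $\Psi_{n,1}(\Lambda_1)\ge\Psi_{7,1}(\Lambda_1)>9$ and $G_1<0$.

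If $8\le n\le16$, then $G_1$ is continuous and strictly increasing in $\gamma$. As $\gamma\to0$, the weight (7) concentrates exponentially at $s=0$, and (10) gives $G_1\to(n-17)/2<0$. As $\gamma\to\infty$, the limit of $G_1$ is positive, because

$$\Psi_{n,1}(44-n)\le\Psi_{n,1}(36)\le\Psi_{8,1}(36)<9 .$$

(c) In this part, all implied constants are absolute. We have $\Psi_{n,k}(\Lambda_k)\ge\min(0,\Lambda_k)\ge-n$. With (10), this gives

$$G_k=\tfrac k2(n-8k)+O(n)\qquad(0\le k\le n-3).$$

By Theorem 4.3, the $\eta_k$ are non-increasing, so $G_k$ is concave in $k$. Let $j=\lceil\sqrt n\rceil$. Then $G_k-G_{k-1}$ lies between $(G_{k+j}-G_k)/j$ and $(G_k-G_{k-j})/j$. Therefore

$$(\kappa+30)\,\eta_k=\tfrac n2-8k+O(\sqrt n)\qquad(j\le k\le n-3-j).$$

Both claims follow from this estimate and the monotonicity of $\eta_k$. ∎

Part (b) says that the rescaled network $x\mapsto\sqrt\ell\,z^{(\ell)}(x)$ expands volumes up to dimension $n/8+O(1)$, whatever the asymmetry.

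The exponents describe infinitesimal perturbations. The next result shows that $\eta_1$ also decides the fate of inputs at any distance from each other.

**Theorem 5.3.** Let $x\ne x'$ be nonzero inputs.

(a) If $\eta_1<0$, and in particular if $n\le7$, then almost surely

$$\frac{|z^{(\ell)}(x)-z^{(\ell)}(x')|}{|z^{(\ell)}(x)|}=\ell^{\,\eta_1+o(1)}\to0 .$$

(b) If $\eta_1>0$, and in particular if $n\ge17$, then $\sqrt\ell\,\big(z^{(\ell)}(x),z^{(\ell)}(x')\big)$ converges in law. The limit does not depend on $x$ and $x'$, has full support in $\mathbb R^{2n}$, and gives no mass to the diagonal.

*Proof.* See Appendix A.3. ∎

In both phases, the limiting law of the angle between the two outputs is independent of the angle between the inputs.

### 5.3 The NTK at large depth

**Theorem 5.4.** Almost surely, the $k$-th largest eigenvalue of $\widehat\Theta^{(\ell)}$ is

$$\ell^{\max(\omega,\;2\eta_k-1)+o(1)}.$$

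*Proof.* See Appendix A.4. ∎

At infinite width, the single-input NTK is a multiple of the identity and has one critical exponent. At finite width, this exponent can split. For the learning rates of [5] and $\gamma>1$, Theorem 5.2(c) shows that the fraction of eigenvalues with a positive exponent tends to $(1-1/\gamma)/16$ as $n\to\infty$.

## Appendix A Remaining proofs

### A.1 Proof of Theorem 5.1

The variable $X_\ell=1/(30h_\ell)$ is bounded below by a positive constant. By (4) and (5),

$$|\Delta X|\le C\sqrt X,\qquad \mathbb E_\ell\Delta X=\nu+O(X^{-1/2}),\qquad \mathbb E_\ell(\Delta X)^2=2X+O(\sqrt X).$$

Fix $\epsilon\in(0,1/2)$. Constants may now also depend on $\epsilon$.

**Step 1: correcting the drift.** Choose $M$ such that $|\mathbb E_\ell\Delta X-\nu|\le\epsilon$ when $X>M$, and let $B=\sup|\mathbb E_\ell\Delta X-\nu|$. Put

$$\mathcal G_\ell=\mathbb E_\ell\,\#\{j\ge\ell:X_j\le M\}.$$

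This process is bounded by Lemma 4.1(a), and $\mathbb E_\ell\Delta\mathcal G=-\mathbf 1\{X\le M\}$. So the processes $X^\pm=X\pm B\mathcal G$ satisfy, in every state,

$$\mathbb E_\ell\Delta X^-\ge\nu-\epsilon,\qquad \mathbb E_\ell\Delta X^+\le\nu+\epsilon .$$

Both equal $X+O(1)$. Their increments are $O(\sqrt X)$, with conditional variance $2X+O(\sqrt X)$.

**Step 2: the Laplace transform.** Let $\theta>0$ be small. If $X\le\theta^{-3/2}$, then $\theta\Delta X^\pm=O(\theta^{1/4})$, and the cumulant expansion gives

$$\log\mathbb E_\ell e^{-\theta\Delta X^\pm}=-\theta\,\mathbb E_\ell\Delta X^\pm+\theta^2X+O(\theta^{1/4})(\theta+\theta^2X).$$

With $f(\theta)=\theta/(1+(1+\epsilon)\theta)$, it follows that

$$\mathbb E_\ell e^{-\theta X^-_{\ell+1}}\le e^{-(\nu-2\epsilon)\theta}e^{-f(\theta)X^-_\ell}+e^{-c/\sqrt\theta}.\tag{12}$$

If $X>\theta^{-3/2}$, both the left side and the first term on the right are at most $e^{-c/\sqrt\theta}$. Hence (12) holds in every state. The same argument gives the reverse inequality for $X^+$, with $\epsilon$ replaced by $-\epsilon$ and the error term subtracted.

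The iterates of $f$ are $\theta_j=\theta/(1+(1+\epsilon)j\theta)$, and

$$\sum_{j=0}^{\ell-2}\theta_j=\frac{\log(1+(1+\epsilon)\ell\theta)}{1+\epsilon}+O(\theta).$$

We iterate both inequalities down to the first layer. The errors add up to at most $\ell e^{-c/\sqrt\theta}$, which is smaller than any inverse power of $\ell$ when $\theta\le\ell^{-\epsilon}$. Set $\nu_\pm=(\nu\pm2\epsilon)/(1\mp\epsilon)$. Uniformly in $0<\theta\le\ell^{-\epsilon}$, we obtain

$$\frac{1-o(1)}{(1+(1-\epsilon)\ell\theta)^{\nu_+}}\le\mathbb Ee^{-\theta X_\ell}\le\frac{1+o(1)}{(1+(1+\epsilon)\ell\theta)^{\nu_-}}.\tag{13}$$

Take $\theta=u/\ell$, let $\ell\to\infty$, and then let $\epsilon\to0$. This gives $\mathbb Ee^{-uX_\ell/\ell}\to(1+u)^{-\nu}$. Thus $X_\ell/\ell\to\Gamma_\nu$ in law, which is the first claim.

**Step 3: moments.** Markov's inequality and (13) give, for all $\xi>0$,

$$\mathbb P(X_\ell\le\xi)\le C\Big(\frac{\max(\xi,\ell^\epsilon)}{\ell}\Big)^{\nu_-}.$$

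For $0<q<\nu$, choose $\epsilon$ with $q<(1-\epsilon)\nu_-$. Integrate against $q\xi^{-q-1}d\xi$, starting at the positive lower bound of $X$ and bounding the probability by one for $\xi>\ell$. The result is $\mathbb EX_\ell^{-q}\le C_q\ell^{-q}$. Since this holds for all $q<\nu$, uniform integrability gives

$$\ell^q\,\mathbb EX_\ell^{-q}\to\frac{\Gamma(\nu-q)}{\Gamma(\nu)}\qquad(0<q<\nu).\tag{14}$$

For $q\ge\nu$, Fatou's lemma gives $\ell^q\,\mathbb EX_\ell^{-q}\to\infty$. Moreover,

$$\mathbb EX_\ell^{-q}=\ell^{-\nu+o(1)}\qquad(q\ge\nu).\tag{15}$$

The upper bound follows from (14), because $X^{-q}\le CX^{-q'}$ for $q'<\nu$. The lower bound follows from $X^{-q}\ge c_q\theta^qe^{-\theta X}$ and (13) at $\theta=\ell^{-\epsilon}$, with $\epsilon$ arbitrarily small.

**Step 4: cumulants.** By rotation invariance, the $2j$-th moment of one neuron is $(2j-1)!!\,(K^{(\ell)})^jm_j^{(\ell)}$, where

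$$m_j^{(\ell)}=\frac{\mathbb EX_\ell^{-j}}{(\mathbb EX_\ell^{-1})^j}\prod_{i=0}^{j-1}\frac{n}{n+2i}.$$

Comparing formal generating functions, we see that $\tilde V_{2k}^{(\ell)}$ is given by the expression in the theorem with $m_j^{(\ell)}$ in place of $m_j$. For $k<\nu$, (14) finishes the proof.

For $k\ge\nu$, the quantity $n^{1-k}\tilde V^{(\ell)}_{2k}$ equals $m_k^{(\ell)}$ plus a linear combination of products of two or more $m_j^{(\ell)}$, whose positive indices sum to $k$. Such a product is bounded if all its indices are below $\nu$. Otherwise, it is at most $\ell^{k-1-\nu+o(1)}$ by (15). In both cases it is negligible compared with $m_k^{(\ell)}$, which diverges and equals $\ell^{k-\nu+o(1)}$. ∎

### A.2 Proof of the inequalities (11)

For $k=1$ and $\Lambda=36$, substitute $s=u^2$ in (7). Define

$$Z_p=\int_0^1\frac{(1-u^2)^p}{(1+8u^2)^{3/2}}\,du,\qquad D_p=Z_p-Z_{p+1}=\int_0^1\frac{u^2(1-u^2)^p}{(1+8u^2)^{3/2}}\,du .$$

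By (10),

$$\Psi_{7,1}(36)=\frac{27}2\Big(1-\frac{4D_1}{Z_2}\Big),\qquad \Psi_{8,1}(36)=\frac{27}2\Big(1-\frac{5D_{3/2}}{Z_{5/2}}\Big).$$

The integrals $Q_q=\int_0^1(1+8u^2)^q\,du$ satisfy $(2q+1)Q_q=9^q+2qQ_{q-1}$, and

$$\mathsf L:=Q_{-1/2}=\frac{\log(3+\sqrt8)}{\sqrt8}=0.6232252\ldots$$

Expanding $1-u^2=(9-(1+8u^2))/8$ gives the following values, with rounding errors below $10^{-6}$:

$$Z_1=\frac{3-\mathsf L}{8}\approx0.297097,\qquad Z_2=\frac{57-35\mathsf L}{128}\approx0.274899,$$

$$Z_3=\frac{2205-1839\mathsf L}{4096}\approx0.258518,\qquad Z_4=\frac{42873-42979\mathsf L}{65536}\approx0.245474 .$$

Thus $D_1/Z_2<0.081$, and $\Psi_{7,1}(36)>9.1$.

Hölder's inequality gives $Z_{5/2}^2\le Z_2Z_3$ and $D_2^3\le D_{3/2}^2D_3$. Therefore

$$\Big(\frac{D_{3/2}}{Z_{5/2}}\Big)^2\ge\frac{D_2^3}{D_3Z_2Z_3}>0.0047>0.068^2,$$

and $\Psi_{8,1}(36)<8.91$. ∎

### A.3 Proof of Theorem 5.3

Primes refer to the input $x'$. Every layer is injective, so $w_\ell=y_\ell'-y_\ell\ne0$. Let $t_\ell$ be the squared cosine of the angle between $w_\ell$ and $y_\ell$, and put

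$$d_\ell=\frac{|w_\ell|}{r_\ell},\qquad H_\ell=\log d_\ell+\phi_1(t_\ell).$$

We always have $\Delta H=O(r+r')$, because $A_w=\mathbb I+O(r+r')$. When $d\le1$, Lemma 4.2 with $E=\mathbb Rw$ gives

$$\Delta H=O(r),\qquad \mathbb E_\ell\Delta H=h\big(G_1+O(r+d)\big).\tag{16}$$

This controls the pair near the diagonal. Away from the diagonal, we use a diffusion limit.

#### A.3.1 The limiting diffusion

Let $\Upsilon_\ell=(\alpha^2\ell/N)^{1/2}(y_\ell,y_\ell')$. Let $T$ be a Brownian motion in the space of symmetric 3-tensors, with the covariance of $g^{\otimes3}$. This covariance is non-degenerate, since a nonzero cubic form has positive Gaussian second moment. Consider two solutions $Y,Y'$ of the Itô equation

$$dY=dT(Y,Y,\cdot)+\frac{3(n+4)\beta}{\alpha^2}|Y|^2Y\,ds,\tag{17}$$

driven by the same $T$. The coefficients are locally Lipschitz, and $|Y|^2$ has drift $-\kappa|Y|^4$. Hence solutions are unique, do not explode, and depend continuously in law on the starting point.

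Let $\Pi(P,\cdot)$ be the law of $\sqrt2\,(Y,Y')$ at time $s=1$, started from the pair $P$. Let $\mathcal S$ be the set of pairs of distinct nonzero vectors, and $\mathcal E\subset\mathcal S$ the set of linearly independent pairs. For $n\ge3$, the set $\mathcal E$ is connected and dense in $\mathbb R^{2n}$.

We use three standard facts.

- Suppose that the drifts and covariances of a sequence of Markov chains, per unit time, converge locally uniformly to the continuous coefficients of a well-posed diffusion, and that their jumps tend to zero locally uniformly. Then the chains converge in law to the diffusion whenever their starting points converge [19, Theorem 11.2.3].
- For smooth bounded coefficients with bounded derivatives, the support of a diffusion contains every solution of its Stratonovich equation with the noise replaced by a piecewise smooth control [20]. By localization near a given controlled path, this applies to (17).
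- For a smooth uniformly elliptic generator on a ball, the Dirichlet heat kernel is continuous and strictly positive in the interior.

**Lemma A.1.**

(a) If $\ell_j\to\infty$, $\ell_j'/\ell_j\to2$ and $\Upsilon_{\ell_j}\to\mu$ in law, then $\Upsilon_{\ell'_j}\to\mu\Pi$ in law. This holds also if the chain is restarted at layer $\ell_j$.

(b) For $P\in\mathcal S$, the support of $\Pi(P,\cdot)$ contains a connected component of $\mathcal E$.

(c) If $n\ge3$ and $\mathcal K\subset\mathcal S$ is compact, there is a nonzero measure $\mathfrak m$ such that $\Pi(P,\cdot)\ge\mathfrak m$ for all $P\in\mathcal K$.

*Proof.* (a) Multiply (3) by $(\alpha^2\ell_j/N)^{1/2}$ and give each layer the duration $1/\ell_j$. On compact sets, the jumps are $O(\ell_j^{-1/2})$. By (4), the drift and covariance of the pair converge locally uniformly to those of (17). The first fact applies, and the change of normalization from $\ell_j$ to $\ell_j'$ supplies the factor $\sqrt2$.

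(b) At a point of $\mathcal E$, choose a basis beginning with $Y,Y'$. The components of $T(Y,Y,\cdot)$ and $T(Y',Y',\cdot)$ are then $T_{11j}$ and $T_{22j}$. These are $2n$ distinct coordinates of a symmetric tensor. So the diffusion is elliptic on $\mathcal E$, and every smooth path in $\mathcal E$ is a controlled path.

At any other point of $\mathcal S$, we have $Y'=\lambda Y$ with $\lambda\notin\{0,1\}$. A control with $T(Y,Y,\cdot)=v$ contributes $(\lambda^2-\lambda)\,Y\wedge v$ to the derivative of $Y\wedge Y'$. Since $v$ is arbitrary, a suitable control enters $\mathcal E$ immediately. The second fact now proves the claim, and it does so for the law of $(Y,Y')$ at any positive time.

(c) Choose a closed ball inside $\mathcal E$ and a smaller concentric open ball $\mathcal B$. The probability of lying in $\mathcal B$ at time $1/2$ is positive by the proof of (b), and lower semicontinuous in the starting point. It is therefore bounded below on $\mathcal K$. By the third fact, the transition density from $\mathcal B$ to $\mathcal B$ over the remaining time $1/2$ is also bounded below. ∎

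#### A.3.2 The case $\eta_1<0$

By (6) and (16), there are small $\epsilon,\delta>0$ with the following property. As long as $r,d\le\delta$, both $r^2$ and $e^{\epsilon H}$ are supermartingales, and $\mathbb E_\ell\Delta H\le G_1h/2$.

By the maximal inequality, there is $\delta'>0$ such that a pair with $r,d\le\delta'$ stays in $\{r,d\le\delta\}$ forever with probability at least $1/2$. The martingale part of $\sum\mathbf 1\{d\le1\}\Delta H$ is $o(\log\ell)$ by Lemma 4.1(c). So $d_\ell\to0$ on this event.

We next show that every pair reaches $\{r,d\le\delta'\}$ with probability bounded below. By Theorem 5.1, there is a constant $M$, independent of the starting pair, such that $\Upsilon_\ell$ lies in

$$\mathcal K_M=\{1/M\le|Y|,|Y'|\le M\}$$

with probability at least $1/2$ for all large $\ell$. If $\Upsilon_\ell\in\mathcal K_M$ and $d_\ell<\delta'$ with $\ell$ large, the pair has already arrived.

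The remaining set $\mathcal K=\mathcal K_M\cap\{d\ge\delta'\}$ is a compact subset of $\mathcal S$. The open set

$$\mathcal O=\{|Y|<1,\ |Y'-Y|<\delta'|Y|\}$$

meets every component of $\mathcal E$, also when $n=2$. We claim that

$$c_0:=\liminf_{\ell\to\infty}\ \inf_{P\in\mathcal K}\mathbb P(\Upsilon_{2\ell}\in\mathcal O\mid\Upsilon_\ell=P)>0 .$$

Otherwise, compactness and Lemma A.1(a) would give a point $P\in\mathcal K$ with $\Pi(P,\mathcal O)=0$, contradicting Lemma A.1(b).

Consequently, $\mathbb P(d_\ell\to0)\ge c_0/4$ from every starting pair. By the Markov property and Lévy's zero-one law, $d_\ell\to0$ almost surely. Summing (16) and using Lemma 4.1 now gives $\log d_\ell/\log\ell\to G_1/(\kappa+30)=\eta_1$. ∎

#### A.3.3 The case $\eta_1>0$

Here $n\ge8$ by Theorem 5.2.

**Step 1: tightness in $\mathcal S$.** Choose $H_0$ very negative and $\delta$ small, so that the following holds whenever $r,r'\le\delta$. We have $|\Delta H|\le1$, and if $H\le H_0$, then $d\le1$ and $\mathbb E_\ell\Delta H\ge G_1h/2$.

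For small $\epsilon>0$, let $\psi\ge0$ be smooth, with $\psi(H)=e^{-\epsilon H}$ for $H\le H_0-2$ and $\psi(H)=0$ for $H\ge H_0-1$. Put $\Phi=r^{-2\epsilon^2}\psi(H)$. When $r,r'\le\delta$, there are three cases.

- If $H\ge H_0$, then $\Delta\Phi=0$.
- If $H\le H_0-3$, then (6) and (16) give $\mathbb E_\ell\Delta\Phi\le\Phi h(-\epsilon G_1/2+C\epsilon^2)$, with $C$ independent of $\epsilon$. We fix $\epsilon$ so that this is negative.
- In the remaining range, Taylor's formula with (6) and (16) gives $\mathbb E_\ell\Delta\Phi\le Cr^{2-2\epsilon^2}$.

Let $\ell_*$ be the first layer $\ell\ge\ell_0$ with $\max(r_\ell,r'_\ell)>\delta$. The increments of $H$ and $\log r$ are bounded, so $\Phi_{\ell_0}$ is bounded by a constant $C_{\ell_0}$. By (14),

$$\mathbb E\,\Phi_{\min(\ell,\ell_*)}\le C_{\ell_0}+C\sum_{j<\ell}j^{\epsilon^2-1}\le C_{\ell_0}+C\ell^{\epsilon^2}.$$

For large $M_1$ and any $M_2>0$, Markov's inequality gives

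$$\limsup_\ell\mathbb P(H_\ell\le-M_1)\le\mathbb P(\ell_*<\infty)+\limsup_\ell\mathbb P(\ell r_\ell^2>M_2)+CM_2^{\epsilon^2}e^{-\epsilon M_1}.$$

By Lemma 4.1(a) and Theorem 5.1, the right side becomes arbitrarily small if we choose $\ell_0$, $M_2$ and $M_1$ large, in this order. Theorem 5.1 also keeps both rescaled norms away from $0$ and $\infty$ in probability. Hence the laws of $\Upsilon_\ell$ are tight in $\mathcal S$.

**Step 2: uniqueness of the limit.** Take any two admissible input pairs, and let $\Omega$ be the set of all subsequential limit laws of $\Upsilon_\ell$ for either of them. This family is tight in $\mathcal S$. Passing to a further subsequence at the layers $\lfloor\ell/2\rfloor$ and using Lemma A.1(a), we see that every element of $\Omega$ has the form $\mu\Pi$ with $\mu\in\Omega$.

Write $\|\mu-\mu'\|$ for the mass of the positive part of $\mu-\mu'$. Let $D$ be the diameter of $\Omega$ in this distance, and suppose that $D>0$. Choose a compact set $\mathcal K\subset\mathcal S$ to which every element of $\Omega$ gives mass at least $1-D/4$. Let $c>0$ be the mass of the corresponding measure $\mathfrak m$ from Lemma A.1(c).

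If $\mu,\mu'\in\Omega$ and $\|\mu-\mu'\|\ge D/2$, then the positive and negative parts of $\mu-\mu'$ each give mass at least $D/4$ to $\mathcal K$. Their images under $\Pi$ both dominate $D\mathfrak m/4$, so

$$\|\mu\Pi-\mu'\Pi\|\le D-cD/4 .$$

For all other pairs, this distance is at most $D/2$. Thus $D\le\max(D/2,\,D-cD/4)$, which is a contradiction.

So $\Omega$ consists of a single law $\mu$. It is carried by $\mathcal S$ and satisfies $\mu=\mu\Pi$, and it has full support by Lemma A.1(b). Finally, the pair of preactivations is $(U_\ell y_\ell,U_\ell y_\ell')$, with $U_\ell$ independent of $(y_\ell,y_\ell')$. An independent Haar rotation preserves convergence in law, full support and the absence of mass on the diagonal. ∎

### A.4 Proof of Theorem 5.4

We work in the rotating frame and set $\chi_k=\eta_k-1/2$. By Lemma 4.1(b), the scalar weight of the $j$-th term in (2) is $j^{\omega-1+o(1)}$.

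**Dyadic blocks.** Almost surely,

$$\max_{2^m\le j\le\ell\le2^{m+1}}\big\|(J^{(\ell,j)})^{\pm1}\big\|=e^{o(m)}.\tag{18}$$

To see this, restart a coordinate vector at each layer $2^m$ and apply Lemma 4.2 with $k=1$. The martingale parts from all blocks concatenate to one martingale, to which Lemma 4.1(c) applies. By Lemma 4.1(b), both $\tau$ and $\log r$ vary by $o(m)$ within block $m$. So the logarithm of the length of the transported vector is $o(m)$ throughout the block.

The case $k=n$ gives the same bound for the logarithm of the determinant. These two bounds control $J^{(\ell,2^m)}$ and its inverse, which implies (18).

**Lower bound.** By (18), the terms with $\ell/2\le j\le\ell$ in (2) add up to at least $\ell^{\omega-o(1)}\mathbb I$. By Theorem 4.3, the term $j=1$ has $k$-th eigenvalue $\ell^{2\chi_k+o(1)}$. All terms are positive semidefinite, so the lower bound follows.

**Upper bound.** At each layer, apply Gram–Schmidt to the columns of $J^{(\ell)}$. In the resulting orthonormal frames, every $J^{(\ell,j)}$ is upper triangular. By (9), its $i$-th diagonal entry is $(\ell/j)^{\chi_i}\ell^{o(1)}$, uniformly in $j\le\ell$.

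Factor $J^{(\ell,j)}$ at the dyadic layers. An entry in a row $i\ge k$ is then a sum over $O((\log\ell)^n)$ monotone paths of indices in $\{k,\dots,n\}$. Each path contains at most $n$ off-diagonal factors, and each of these is at most $\ell^{o(1)}$ by (18). The other factors form at most $n$ diagonal runs, each with an exponent at most $\chi_k$. The entry is therefore at most $(\ell/j)^{\chi_k}\ell^{o(1)}$ in absolute value.

The compression of $\widehat\Theta^{(\ell)}$ to the last $n-k+1$ frame vectors thus has norm at most

$$\ell^{o(1)}\sum_{j\le\ell}j^{\omega-1}(\ell/j)^{2\chi_k}=\ell^{\max(\omega,2\chi_k)+o(1)}.$$

By the Courant–Fischer formula, this bounds the $k$-th largest eigenvalue. ∎
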